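# EXACT RATES AND OPTIMAL PROXIMAL POINT METHODS FOR WEAKLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a subgradient of a $c$-weakly convex function can be made with $N$ proximal steps of parameter at most $\lambda$. For $1/2\le c\lambda<1$ and every $N$, we determine the exact optimal guarantee among fixed-step methods that do not go uphill on a concave parabola. An inertial proximal point method attains it. For every $0<c\lambda<1$, we also find the optimal asymptotic constant among linear multistep methods. It grows like $(c\lambda)^{-2/3}$ for small $c\lambda$, which is better than every θ-method but short of full acceleration. Finally, letting $\lambda\uparrow1/c$ is optimal among all deterministic algorithms that use only proximal evaluations.

## 1. Introduction

The proximal point method for a $c$-weakly convex function $f$ is gradient descent on the Moreau envelope $e_\lambda f$. Hoheisel, Laborde and Oberman [HLO20] proved that $\nabla e_\lambda f$ has the sharp Lipschitz constant $\max\{1/\lambda,\,c/(1-c\lambda)\}$, and they proposed its minimizer $\lambda=1/(2c)$ as the optimal parameter. They also proved descent for the θ-methods, a family of one-step discretizations of the gradient flow. They did not study rates. Here we optimize the rate itself, over both the parameter and the method.

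For a function with $L$-Lipschitz gradient and initial gap $\Delta$, the order $L\Delta/N$ of the smallest squared gradient norm cannot be improved [CDHS20]. Sharp constants have come from performance estimation [DT14, THG17]. Abbaszadehpeivasti, de Klerk and Zamani [AKZ22] obtained the constant $3\sqrt3/4$ for gradient descent. Rotaru, Glineur and Patrinos [RGP24] found its exact rate for constant steps and arbitrary curvature bounds. Applied to $e_\lambda f$, their analysis covers the θ-methods.

Das Gupta, Van Parys and Ryu [DVR24, Section 6.2] showed numerically, one horizon at a time, that methods with memory beat the bound of [AKZ22]. Optimal fixed-step methods are known analytically in the convex case, see [GJP26], but we know of no published counterpart for nonconvex functions. When the negative curvature is small, methods with an inner loop achieve an accelerated order [LOZ23].

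Put $s=c\lambda$ and $\Delta=f(y^0)-\inf f$, and let $g^k$ be the subgradient produced by the $k$-th proximal step. Our main result, Theorem 4.2, states that for $1/2\le s<1$ and every $N$ the best possible guarantee is exactly

$$\min_{1\le k\le N}\|g^k\|^2\le\frac{2c\Delta}{S_N(s)},$$

where $S_N(s)$ is the value of an explicit scalar dynamic program. The competing methods may have arbitrary memory, time-dependent coefficients and varying parameters $\lambda_k\le\lambda$. We require that their coefficients be fixed in advance and that they never increase the single test function $-\frac c2y^2$. At $s=1/2$, this solves the design problem of [DVR24] for all horizons within that class.

Our second result, Theorem 4.3, concerns linear multistep discretizations, which generalize the θ-method. It holds for all $0<s<1$ and needs no descent assumption. The best asymptotic guarantee is $2c\kappa(s)\Delta/N$, where

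$$\kappa(s):=\min_{0<\rho<1}J(\rho),\qquad J(\rho):=\frac1{1-\rho^2}+\Big(\frac{1-s-\rho}{s\rho}\Big)^2, \tag{1}$$

and a two-step method attains it. As $s\to0$ we have $\kappa(s)\sim3(4s)^{-2/3}$. By comparison, θ-methods cannot beat the order $s^{-1}$, while a periodic momentum schedule reaches $s^{-1/2}$.

Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats smooth functions and returns to the choice of $\lambda$.

## 2. Preliminaries

### 2.1. Weakly convex functions

For $c>0$, let $\Gamma_c$ consist of the functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ for which $f+\frac c2\|\cdot\|^2$ is closed, proper and convex. The dimension $n$ is arbitrary. For $f\in\Gamma_c$ and $y\in\operatorname{dom}f$, we have $g\in\partial f(y)$ if and only if

$$f(w)\ge f(y)+\langle g,w-y\rangle-\frac c2\|w-y\|^2\qquad(w\in\mathbb R^n). \tag{2}$$

Let $0<c\lambda<1$. We write $e_\lambda f(x)$ and $P_\lambda f(x)$ for the minimum value and the unique minimizer of $f+\frac1{2\lambda}\|\cdot-x\|^2$. Then $y=P_\lambda f(x)$ if and only if $g:=(x-y)/\lambda\in\partial f(y)$, and in that case $g=\nabla e_\lambda f(x)$. Moreover, $\inf e_\lambda f=\inf f$; see [HLO20, Section 3]. Taking $w=x$ in (2) gives

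$$f(x)-e_\lambda f(x)\ge\frac{\lambda(1-c\lambda)}2\|g\|^2. \tag{3}$$

### 2.2. Fixed-step methods and discretizations

**Definition 2.1** (Fixed-step methods). A *fixed-step method* is given by numbers $\lambda_k\in(0,1/c)$ and $h_{k,i}\in\mathbb R$. From $y^0\in\operatorname{dom}f$ it generates

$$x^k=y^0-\sum_{i=1}^{k-1}h_{k,i}g^i,\qquad y^k=P_{\lambda_k}f(x^k),\qquad g^k=\frac{x^k-y^k}{\lambda_k}\qquad(k\ge1).$$

Its *worst-case rate* $W_N$ is the least constant such that

$$\min_{1\le k\le N}\|g^k\|^2\le W_N\,(f(y^0)-\inf f)$$

for all $f\in\Gamma_c$ bounded below and all $y^0\in\operatorname{dom} f$.

An index $k$ is *uphill* if $f(y^k)>\min_{i<k}f(y^i)$ in the run on $f(y)=-\frac c2y^2$ from $y^0=1$. The method is *monotone* if it has no uphill index.

Every descent method is monotone. So is every method with constant $\lambda_k$ in which $x^k-x^{k+1}$ is a nonnegative combination of $g^1,\dots,g^k$, because on the parabola $y^k=x^k/(1-c\lambda_k)$ and $g^k=-cy^k$. This includes gradient descent, the heavy ball method and Nesterov's method on $e_\lambda f$, with arbitrary nonnegative step and momentum schedules.

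**Definition 2.2** (Linear multistep methods). A fixed-step method with $\lambda_k=\lambda$ and $h_{k+1,k}\ne0$ for all $k\ge1$ is a *linear multistep method* if, for all $k$ from some index $k_0>\ell$ on, its steps are given by

$$\sum_{i=0}^\ell\big(A_iy^{k-i}+B_ig^{k-i}\big)=0,\qquad A_0=1,\quad B_0=\lambda. \tag{4}$$

With $A(\zeta)=\sum A_i\zeta^i$ and $B(\zeta)=\sum B_i\zeta^i$, we require that $A(1)=0<B(1)$, that $A$ have no zero in the open unit disc, and that its zeros on the unit circle be simple.

These are the usual consistency and zero-stability conditions for a discretization of $\dot y\in-\partial f(y)$, cf. [SRBD17]. The θ-method with time step $h$ and $\theta>0$ reads $x^{k+1}=x^k-hg^k$ with $\lambda=\theta h$. It has $A=1-\zeta$ and $B=\lambda+(h-\lambda)\zeta$.

**Notation.** Throughout, $s=c\lambda\in(0,1)$ and $q=1-s$. Replacing $f,\lambda_k,h_{k,i}$ by $f/c,c\lambda_k,ch_{k,i}$ leaves the iterates unchanged and divides $W_N$ by $c$. In the proofs we therefore take $c=1$ and $\lambda=s$.

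### 2.3. The constants

For $a\in[0,1]$ and $t>0$, define

$$R(a,t):=\frac q{1+s\sqrt{a/t}},\qquad \Phi(a,t):=t+(1-a)R(a,t)^2.$$

The function $\Phi$ is continuous and strictly increasing in $t$. For $a,b\in[0,1]$, let $T(a,b)$ be the solution $t>0$ of $\Phi(a,t)=1-b$, and put $T(a,b)=0$ if there is none. Set

$$S_N=S_N(s):=\max\Big\{\sum_{k=1}^NT(a_{k-1},a_k)\ \Big|\ a_0=0,\ a_1,\dots,a_N\in[0,1]\Big\}. \tag{5}$$

**Lemma 2.3.** *The following hold:*

a) *$T$ is continuous and nonincreasing in $b$, and $1-q^2-b\le T(a,b)\le1-b$. In particular, (5) has a maximizer with $a_N=0$, and $S_{N+1}\ge S_N+1-q^2$.*

b) *The maximum of $T(a,a)$ is $1/\kappa(s)$. It is attained at a point $a_*<1$ such that $T(a,a)\ge1-q^2$ on $[0,a_*]$.*

*Proof.* a) For $t>0$, the conditions $T(a,b)\ge t$ and $T(a,b)\le t$ are equivalent to $\Phi(a,t)\le1-b$ and $\Phi(a,t)\ge1-b$, respectively. Both are closed conditions on $(a,b)$, so $T$ is continuous. Monotonicity is clear, and the bounds follow from $t\le\Phi(a,t)\le t+q^2$. For the last claim, append $a_{N+1}=0$ to a maximizer.

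b) Given $\rho\in(0,q]$, put $m=(q-\rho)/(s\rho)$, $t=1/J(\rho)$ and $a=m^2t$. Then $R(a,t)=\rho$ and $t=(1-a)(1-\rho^2)$, so $T(a,a)=1/J(\rho)$. Since $a/(1-a)=m^2(1-\rho^2)$, the map $\rho\mapsto a$ is a decreasing bijection of $(0,q]$ onto $[0,1)$.

The function $J$ increases on $[q,1)$ and is convex on $(0,q]$. Hence it has a minimizer $\rho_*\le q$, and $J\le J(q)=1/(1-q^2)$ on $[\rho_*,q]$. Finally, $T(1,1)=0$. □

**Lemma 2.4.** *Let $s\ge1/2$. Then the following hold:*

a) *Every maximizer in (5) with $a_N=0$ satisfies $a_k\le q^2/4$ for all $k$.*

b) *$(N-1)/\kappa(s)\le S_N\le N/\kappa(s)$.*

*Proof.* Where $t=T(a,b)>0$, write $\delta=s\sqrt{a/t}$ and $\psi=(1-a)q^2\delta/(1+\delta)^3$. Then $0\le\psi\le4q^2/27\le1/27$. Implicit differentiation gives

$$\partial_bT=-\frac1{1+\psi/t},\qquad \partial_aT=\frac{R^2+\psi/a}{1+\psi/t}, \tag{6}$$

the second formula for $a>0$.

a) Let $1\le k<N$. By Lemma 2.3 a), replacing $a_k$ by $0$ raises the $k$-th term of (5) by at least $a_k-q^2$ and lowers the next term by at most $q^2$. Hence $a_k\le2q^2\le1/2$, and every term is at least $1/4$. If $a_k>0$, stationarity in $a_k$ and (6) yield

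$$\frac{27}{31}\le-\partial_bT(a_{k-1},a_k)=\partial_aT(a_k,a_{k+1})\le\frac14+\frac{4q^2}{27a_k}.$$

Thus $a_k\le\frac{496}{2079}q^2<q^2/4$.

b) For the lower bound, take $a_1=\dots=a_N=a_*$.

For the upper bound, let $0<a\le q^2/4$ and $0\le b\le q^2/4$. Then $t\ge11/16$ and $\delta\le2sq/\sqrt{11}<1/6$. Also $\omega:=a\,\partial_aT/t$ satisfies $0\le\omega\le\frac{16}{11}(\frac1{64}+\frac1{27})<\frac1{12}$. Differentiating along $t=T(a,b)$ with $b$ fixed, we obtain

$$a\,\frac{d}{da}\log\frac\psi t=-\frac a{1-a}+\frac{1-2\delta}{1+\delta}\cdot\frac{1-\omega}2-\omega\ge-\frac1{15}+\frac47\cdot\frac{11}{24}-\frac1{12}>0.$$

By (6), $\partial_bT$ is therefore nondecreasing in $a$ on $[0,q^2/4]^2$. On this square, in either order of $a$ and $b$,

$$T(a,b)=T(a,a)+\int_a^b\partial_bT(a,v)\,dv\le\frac1{\kappa(s)}+\int_a^b\partial_bT(v,v)\,dv.$$

Sum this along a maximizer from a). The integrals cancel because $a_0=a_N=0$. □

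## 3. The inertial proximal point method

We study the iteration

$$x^1=y^0,\qquad y^k=P_\lambda f(x^k),\qquad x^{k+1}=y^k+\beta_k(y^k-y^{k-1}). \tag{7}$$

This is the inertial proximal method of [AA01], or equivalently Nesterov's iteration [Nes83] on $e_\lambda f$ with step $\lambda$. If all $\beta_k\ge0$, it is a monotone fixed-step method with $h_{k+1,k}=\lambda(1+\beta_k)$.

### 3.1. An energy estimate

All our upper bounds follow from the next result. Its proof shows that the rescaled velocity is an approximate subgradient, using a weakly convex form of the transportation formula from bundle methods [HUL93, Chapter XI].

**Proposition 3.1** (Energy estimate). *Let $a_0=0$, and let $a_k\in[0,1]$ and $t_k\ge s$ for $1\le k\le N$. Put*

$$m_k=\sqrt{a_{k-1}/t_k},\qquad\rho_k=\frac q{1+sm_k},\qquad\alpha_k=\frac{m_k}{1+m_k},$$

*and suppose that*

$$\Phi(a_{k-1},t_k)\le1-a_k\quad(k\ge1),\qquad\alpha_k(t_k-s)\le t_{k-1}-s\quad(k\ge2). \tag{8}$$

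*Then, for $f\in\Gamma_c$, method (7) with $\beta_k=sm_{k+1}/(1-\rho_k)$ satisfies*

$$\sum_{k=1}^Nt_k\|g^k\|^2\le2c\big(e_\lambda f(y^0)-f(y^N)\big)+sq\|g^1\|^2\le2c\big(f(y^0)-f(y^N)\big). \tag{9}$$

*Proof.* Put $u^k=y^{k-1}-y^k$, $p^k=u^k/(1-\rho_k)$ and $D_k=f(y^{k-1})-f(y^k)$. Since $\rho_1=q$, we have $p^1=g^1$. For $k\ge2$, iteration (7) and the identity $1-\rho_k=s(1+m_k)/(1+sm_k)$ give

$$g^k=\frac{u^k}s-m_kp^{k-1},\qquad p^k=\alpha_k(p^{k-1}+u^k)+(1-\alpha_k)g^k. \tag{10}$$

Call $g$ an *$\varepsilon$-subgradient at $y$* if (2) holds with $f(y)-\varepsilon$ in place of $f(y)$. Taking $w=y$ shows that this forces $\varepsilon\ge0$.

Suppose that $p^{k-1}$ is an $\varepsilon_{k-1}$-subgradient at $y^{k-1}$. Expanding its quadratic minorant around $y^k$ shows that $p^{k-1}+u^k$ is an $\eta_k$-subgradient at $y^k$, where

$$\eta_k=\varepsilon_{k-1}-D_k+\langle p^{k-1},u^k\rangle+\tfrac12\|u^k\|^2\ge0.$$

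By (10), $p^k$ is then an $\varepsilon_k$-subgradient at $y^k$ with $\varepsilon_k=\alpha_k\eta_k$. The recursion starts from $\varepsilon_1=0$.

Let $\mu_k=\alpha_k(t_k/s-1)\ge0$. By (2) we have $D_k\ge\langle g^k,u^k\rangle-\frac12\|u^k\|^2$. Hence, for $k\ge2$,

$$\begin{aligned}2D_k+2\mu_k(\varepsilon_{k-1}-\eta_k)&\ge2(1+\mu_k)\langle g^k,u^k\rangle-2\mu_k\langle p^{k-1},u^k\rangle-(1+2\mu_k)\|u^k\|^2\\&=t_k\|g^k\|^2+\big(1-\Phi(a_{k-1},t_k)\big)\|p^k\|^2-a_{k-1}\|p^{k-1}\|^2.\end{aligned} \tag{11}$$

To check the equality, write both sides in terms of $p^{k-1}$ and $u^k$. On both sides, $\|p^{k-1}\|^2$ has coefficient $0$ and $\langle p^{k-1},u^k\rangle$ has coefficient $-2m_kt_k/s$. To compare the coefficients of $\|u^k\|^2$, insert the scalars $p^{k-1}=\rho_k$ and $u^k=1-\rho_k$. Then $g^k=p^k=1$, and both sides equal $1-\rho_k^2$.

The second condition in (8) gives $\mu_{k+1}\varepsilon_k=\mu_{k+1}\alpha_k\eta_k\le\mu_k\eta_k$. Therefore $\sum_{k=2}^N\mu_k(\varepsilon_{k-1}-\eta_k)\le0$. Summing (11) and using the first condition in (8), we find

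$$2\big(f(y^1)-f(y^N)\big)\ge\sum_{k=2}^Nt_k\|g^k\|^2-a_1\|g^1\|^2.$$

Now $t_1+a_1\le1-q^2=s+sq$ and $2e_\lambda f(y^0)=2f(y^1)+s\|g^1\|^2$. This proves the first inequality in (9). The second is (3). □

### 3.2. Three choices of the momentum

**Corollary 3.2.** *There are nonnegative momentum schedules for (7) with the following properties:*

a) *For $s\ge1/2$ and given $N$, we have $W_N\le2c/S_N$. The schedule is that of Proposition 3.1, with $(a_k)$ a maximizer in (5), $a_N=0$ and $t_k=T(a_{k-1},a_k)$.*

b) *For any $s\in(0,1)$ there is $K=K(s)$ such that $\beta_k=\beta_*\in[0,1)$ for $k>K$, and $W_N\le2c\kappa(s)/(N-K)$ for all $N>K$.*

c) *For $s\le1/100$, the schedule has period at most $2s^{-1/2}$, and $W_N\le90\,c\,s^{-1/2}/N$ whenever $N$ is a multiple of the period.*

*Proof.* a) By Lemmas 2.3 and 2.4, $1-\frac54q^2\le t_k\le1$. Hence $\frac38q\le t_k-s\le q$ and $\alpha_k\le m_k\le1/\sqrt{11}<\frac38$. Thus (8) holds, and (9) gives the claim.

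b) Take $a_k=a_*\min\{k/K,1\}$ and $t_k=T(a_{k-1},a_k)$. By uniform continuity of $T$, both $t_k-T(a_k,a_k)$ and $t_k-t_{k-1}$ tend to $0$ as $K\to\infty$, uniformly in $k$. Since $T(a_k,a_k)\ge s+sq$, for large $K$ we have $t_k-s\ge sq/2$ and $\alpha_k\le1/(1+\sqrt s)<1$. Hence (8) holds for large $K$.

For $k>K$ we have $t_k=1/\kappa(s)$, which gives the rate. For these $k$, the number $m_k=m_*$ is constant and $\beta_k=m_*(1+sm_*)/(1+m_*)$. This is less than $1$ because $m_*^2<\kappa(s)\le1/(1-q^2)\le1/s$.

c) Suppose that $t_k\ge s$ and $a_{k-1}\le1/10$. Then $sm_k<0.032$ and $\rho_k>0.959$, so $(1-\rho_k^2)(1-a_{k-1})\ge1.7s(1+m_k)$. The first condition in (8) therefore follows from

$$t_k+a_k-a_{k-1}\le1.7s(1+m_k). \tag{12}$$

Let $K=\lfloor s^{-1/2}\rfloor\ge10$. For $1\le k\le K$, take $t_k=3s/2$ and $a_k=sk^2/10$. Then $m_k=(k-1)/\sqrt{15}$, so (12) holds. The second condition in (8) holds because $t_k$ is constant.

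For $K<k\le2K-4$, put $j=2K+1-k\ge5$ and define $t_k$ and $a_k$ by

$$t_k-s=a_{k-1}-a_k=\frac{5a_K}{j(j+1)}.$$

These decrements sum to $a_K(1-\frac5{K+1})$, so $a_k\ge0$. The left side of (12) equals $s$. Moreover $m_k^2\le j(j+1)/5\le j^2/4$, whence

$$\alpha_k(t_k-s)\le\frac{5a_K}{(j+1)(j+2)}\le t_{k-1}-s.$$

So (9) holds on a block of $2K-4$ steps, with $\sum t_k\ge\frac{10}{121}\cdot\frac6{11}>0.045$. Set the momentum to zero at the end of the block, repeat, and add the estimates. □

The order in c) is that of [LOZ23], obtained here without an inner loop. For convex problems, decreasing momentum was used to make gradients small in [LPR21].

## 4. Optimality of the inertial method

For $b\ge1$, let $\varphi_b(y)=-y^2/2$ if $|y|\le b$ and $\varphi_b(y)=+\infty$ otherwise. Then $\varphi_b\in\Gamma_1$, and $P_\lambda\varphi_b(x)$ is the projection of $x/(1-\lambda)$ onto $[-b,b]$.

We combine such examples by taking products. Suppose that a fixed-step method, run on $f_i$ from $y_i^0$, has initial gap $\Delta_i$ and subgradients $g_i^k$. Given weights $w_i>0$, run it on $\sum_iw_if_i(y_i/\sqrt{w_i})$ from $(\sqrt{w_i}\,y_i^0)_i$. The method acts on each block separately, so

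$$\Delta=\sum_iw_i\Delta_i,\qquad\|g^k\|^2=\sum_iw_i\|g_i^k\|^2. \tag{13}$$

### 4.1. The exact rate for every horizon

**Proposition 4.1** (Concave quadratics on boxes). *Let $c=1$. Consider any fixed-step method with $\lambda_k\le s$, and let $r$ be its number of uphill indices in $\{1,\dots,N\}$. Then there are a box and a starting point such that, for $f=-\frac12\|\cdot\|^2$ restricted to that box,*

$$\min_{1\le k\le N}\|g^k\|\ge1\qquad\text{and}\qquad2(f(y^0)-\inf f)\le S_N+rq^2.$$

*Proof.* Let $Y_k=|y^k|$ in the run on $-y^2/2$ from $y^0=1$. Assume first that $r=0$, so that $1=Y_0\le Y_1\le\dots\le Y_N$.

For $0\le p\le N$, run the method on $\varphi_{Y_p}$ from $y^0=1$. The initial gap is $(Y_p^2-1)/2$. The first $p$ steps are unchanged, and step $p+1$ lands on an endpoint of the interval. Hence $|g^k|^2\ge G_{kp}$, where

$$G_{kp}=\begin{cases}Y_k^2&\text{if }k\le p,\\ \big((1-\lambda_k)Y_k-Y_{k-1}\big)^2/\lambda_k^2&\text{if }k=p+1,\\0&\text{if }k>p+1.\end{cases}$$

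By (13), it suffices to show that the linear program

$$\min\Big\{\sum_pw_p(Y_p^2-1)\ \Big|\ w\ge0,\ \sum_pG_{kp}w_p\ge1\ \ (1\le k\le N)\Big\}$$

has value at most $S_N$. It is feasible and bounded below. By duality, its value equals $\sum_kt_k$ for some $t\ge0$ with $\sum_kt_kG_{kp}\le Y_p^2-1$ for all $p$. Define

$$a_p=1-Y_p^{-2}\Big(1+\sum_{k\le p}t_kY_k^2\Big),\qquad\rho_k=\frac{Y_{k-1}}{Y_k}.$$

Then $a_0=0$ and $t_k+(1-a_{k-1})\rho_k^2=1-a_k$. The dual constraints give $a_p\in[0,1]$ and

$$\frac{t_k}{\lambda_k^2}\Big(\frac{1-\lambda_k}{\rho_k}-1\Big)^2\le a_{k-1}.$$

If $t_k>0$, it follows that

$$\rho_k\ge\frac{1-\lambda_k}{1+\lambda_k\sqrt{a_{k-1}/t_k}}\ge R(a_{k-1},t_k),$$

and so $\Phi(a_{k-1},t_k)\le1-a_k$. Thus $t_k\le T(a_{k-1},a_k)$ for every $k$, and $\sum_kt_k\le S_N$.

Now let $r>0$. If $p$ is not uphill, truncation at $Y_p$ changes no step before the next index that is not uphill. The argument above therefore applies to these $N-r$ indices. It gives $\|g^k\|\ge1$ at all of them, with $2\Delta\le S_{N-r}$.

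For each uphill index $k$ we add one coordinate. In the run on $\varphi_b$ from $y^0=1$, the query $x^k$ depends continuously on $b$. It equals $1$ for $b=1$ and is constant for large $b$. Hence $|x^k|=(1-\lambda_k)b$ for some $b$, and then $|g^k|=b$. With weight $b^{-2}$, this coordinate adds $1$ to $\|g^k\|^2$ and at most $1$ to $2\Delta$. Finally, $S_{N-r}+r\le S_N+rq^2$ by Lemma 2.3 a). □

**Theorem 4.2** (Exact optimal rate). *Let $1/2\le s=c\lambda<1$ and $N\ge1$. The minimum of $W_N$ over all monotone fixed-step methods with $\lambda_k\le\lambda$ is*

$$\frac{2c}{S_N(s)}.$$

*It is attained by the inertial method of Corollary 3.2 a). For $N\ge2$, it lies between $2c\kappa(s)/N$ and $2c\kappa(s)/(N-1)$.*

*Proof.* Combine Corollary 3.2 a), Proposition 4.1 with $r=0$, and Lemma 2.4 b). □

By Proposition 4.1, the leading constant $2c\kappa(s)$ remains optimal when $o(N)$ uphill indices are allowed.

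### 4.2. A barrier for linear multistep methods

**Theorem 4.3** (Optimal multistep method). *Let $0<s=c\lambda<1$. Every linear multistep method with parameter $\lambda$ satisfies*

$$\liminf_{N\to\infty}N\,W_N\ge2c\kappa(s).$$

*For the two-step method of Corollary 3.2 b), $NW_N$ converges to this value.*

*Proof.* That method satisfies Definition 2.2 with $A=(1-\zeta)(1-\beta_*\zeta)$ and $B=\lambda$. So only the lower bound needs proof.

By a *formal run* we mean vectors $y^k,g^k$ satisfying $y^k+\lambda g^k=y^0-\sum_{i<k}h_{k,i}g^i$, together with real numbers $f^k$. Its *slacks* are

$$\sigma_{ij}=f^j-f^i-\langle g^i,y^j-y^i\rangle+\tfrac12\|y^j-y^i\|^2\qquad(i\ge1,\ j\ge0).$$

Suppose that $\sigma_{ij}\ge0$ for $i,j\le N$. As in convex interpolation [THG17], define

$$f=\max\Big\{\min_{0\le j\le N}f^j,\ \max_{1\le i\le N}\big(f^i+\langle g^i,\cdot-y^i\rangle-\tfrac12\|\cdot-y^i\|^2\big)\Big\}.$$

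Then $f\in\Gamma_1$ and $g^i\in\partial f(y^i)$, so the method reproduces the first $N$ steps of the formal run. Moreover, $f(y^0)-\inf f\le\max_{j\le N}(f^0-f^j)$.

In a product of formal runs, the values, slacks and squared norms add. We use three kinds of scalar factors. All constants below are independent of $N$.

*Parabolic factors.* Since $(A-B)(0)=q>0>(A-B)(1)$, there is $\rho\in(0,1)$ with $A(\rho)=B(\rho)$. This common value is nonzero by the root condition. Given $p\ge k_1:=k_0+\ell$, put $v_k=\rho^{p-k}/B(\rho)$ for $k\ge k_0$ and $v_k=0$ otherwise. For $k\le p$, set

$$y^k=\sum_iB_iv_{k-i},\qquad g^k=-\sum_iA_iv_{k-i}.$$

These sequences vanish for $k<k_0$ and satisfy (4), so they obey the equations of the method. For $k_1\le k\le p$ we have $y^k=-g^k=\rho^{p-k}$. For $k<k_1$ we have $|y^k|,|g^k|\le C\rho^p$, with $C$ independent of $p$.

Fix $p_0\ge k_1$ with $C\rho^{p_0}\le1$, and let $p\ge p_0$. For $k>p$, continue by running the method on $\varphi_1$. Put $f^k=\varphi_1(y^k)\in[-\frac12,0]$ for all $k$. Then $x^{p+1}=q/\rho$, so $y^{p+1}=1$ and $g^{p+1}=(q-\rho)/(s\rho)$.

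For $i\ge k_1$ we have $g^i\in\partial\varphi_1(y^i)$, and hence $\sigma_{ij}\ge0$. For $i<k_1$,

$$\sigma_{ij}=-(g^i+y^i)(y^j-y^i)\ge-4C\rho^p.$$

Take the product over $p_0\le p\le N+\lceil\sqrt N\rceil$. It satisfies $f^0-f^j\le N/2+o(N)$. Uniformly for $p_0<k\le N$, the factors with $p\ge k-1$ give

$$\|g^k\|^2\ge J(\rho)-o(1)\ge\kappa(s)-o(1).$$

The only slacks that can be negative have $i<k_1$ and $j\neq i$, and they are bounded below by a constant $-C'$. The next two factors repair them.

*A linear factor.* Fix $\varepsilon>0$, and run the method on $f(y)=-\varepsilon y$ from $0$. By (4) and the root condition, $y^k=\varepsilon dk+O(1)$ with $d=-B(1)/A'(1)\ne0$. Its slacks are $\frac12|y^i-y^j|^2$. So there is $k_2\ge p_0$ such that they exceed $C'$ for $i<k_1$ and $j>k_2$. Also $f^0-f^j\le\varepsilon^2|d|N+O(1)$ for $j\le N$.

*A convex quadratic factor.* Run the method on $f(y)=\gamma y^2/2$ from $y^0=M$. Since $h_{k+1,k}\ne0$, the ratio $y^k/M$ is a polynomial of degree exactly $k$ in $\gamma/(1+s\gamma)$. We can therefore choose $\gamma>0$ so that $y^0,\dots,y^{k_2}$ are distinct and nonzero. All slacks are at least $\frac12|y^i-y^j|^2$. For large $M$, they exceed $C'$ for distinct $i,j\le k_2$, and $|g^k|^2\ge\kappa(s)$ for $k\le p_0$. Here $f^0-f^j\le\gamma M^2/2$.

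The product of all these factors has nonnegative slacks. Hence

$$W_N\ge\frac{\kappa(s)-o(1)}{(\frac12+\varepsilon^2|d|)N+o(N)}.$$

Let $N\to\infty$ and then $\varepsilon\to0$. □

**Remark 4.4** (Small parameters). Substituting $1-\rho=s^{2/3}\xi$ in (1) gives

$$s^{2/3}J=\frac1{\xi(1+\rho)}+\frac{(\xi-s^{1/3})^2}{\rho^2}.$$

This is at least $\frac1{2\xi}+(\xi-s^{1/3})^2$, and it tends to $\frac1{2\xi}+\xi^2$ as $s\to0$. Minimizing over $\xi$ yields $\kappa(s)\sim3(4s)^{-2/3}$. Thus no linear multistep method, however long its memory, reaches the order $s^{-1/2}$ of Corollary 3.2 c).

The θ-methods are slower still. Let $c=1$. If $h\ge2s$, the method cycles on $f(y)=|y|$ from $y^0=h/2$. If $h<2s$, the proof above with $\rho=q/(q+h)$ gives $\liminf NW_N\ge2J(\rho)\ge q/(2s)$. So the two-step method beats every θ-method with the same $\lambda$ by a factor of order at least $s^{-1/3}$.

## 5. Perspectives on the optimal method

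### 5.1. Smooth nonconvex functions

At $\lambda=1/(2c)$, the envelopes of functions in $\Gamma_c$ are exactly the functions with $2c$-Lipschitz gradient. This standard consequence of conjugate duality transfers Theorem 4.2 to gradient methods.

**Corollary 5.1.** *Let $F$ be bounded below with $L$-Lipschitz gradient. Take $\beta_k$ from Corollary 3.2 a) with $s=1/2$, and let*

$$y^0=x^1,\qquad y^k=x^k-\tfrac1L\nabla F(x^k),\qquad x^{k+1}=y^k+\beta_k(y^k-y^{k-1}).$$

*Then*

$$\min_{1\le k\le N}\|\nabla F(x^k)\|^2\le\frac{L\,(F(x^1)-\inf F)}{S_N(1/2)-1/4}.$$

*No method $x^k=x^1-\sum_{i<k}h_{k,i}\nabla F(x^i)$ that never increases the function $-\frac L2x^2$ has a smaller constant.*

*Proof.* Scale so that $L=2$. The function $\Psi=\|\cdot\|^2-F$ is convex with $4$-Lipschitz gradient, so $\Psi^*$ is $\frac14$-strongly convex [RW98, Proposition 12.60]. Hence $f=\Psi^*(2\,\cdot)-\|\cdot\|^2$ belongs to $\Gamma_1$, and $e_{1/2}f=\|\cdot\|^2-\Psi^{**}=F$. The upper bound is now the first inequality in (9), since $t_1\ge\frac12>sq=\frac14$.

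Conversely, a method as in the statement is monotone with $\lambda_k=1/2$. Take $f$ from Proposition 4.1 and put $F=e_{1/2}f$. Its gradient is $2$-Lipschitz by [HLO20, Corollary 3.4]. We have $\|\nabla F(x^k)\|\ge1$ for all $k\le N$, and (3) gives $2(F(x^1)-\inf F)\le S_N-\frac14$. □

**Example 5.2** (Comparison with gradient descent). The bound of [AKZ22] has the denominator $\frac12+\frac4{3\sqrt3}(N-1)$ in place of $S_N(1/2)-\frac14$. For $a=\frac12-\frac5{6\sqrt3}$, substitution gives

$$T(0,a)=\tfrac34-a,\qquad T(a,0)=\tfrac12+\tfrac1{2\sqrt3},\qquad T(a,a)>0.77>\tfrac4{3\sqrt3}.$$

Taking $a_1=\dots=a_{N-1}=a$ and $a_N=0$ shows that Corollary 5.1 is strictly stronger for every $N\ge3$. The gain is small at this value of $s$, since $\kappa(1/2)\approx1.2984$ and $3\sqrt3/4\approx1.2990$. By the corollary, no monotone method can gain more.

### 5.2. The optimal regularization parameter

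When $\lambda$ is free, a lower bound holds for a much larger class. A *deterministic proximal algorithm* chooses $x^k$ and $\lambda_k\in(0,1/c)$ as arbitrary functions of $y^0,\dots,y^{k-1}$, and receives $y^k=P_{\lambda_k}f(x^k)$. We define $g^k$ and $W_N$ as before. The proof below adapts the constant-derivative constructions used for smooth functions in [DS20, AKZ22, CBS23].

**Proposition 5.3.** *For every $N$, the infimum of $W_N$ over all deterministic proximal algorithms is $2c/N$. The proximal point method approaches it as $\lambda\uparrow1/c$.*

*Proof.* With $a_k=0$ and $t_k=1-q^2$, estimate (9) is the classical descent bound for the proximal point method. It gives $W_N\le2c/((1-q^2)N)$.

For the lower bound, let $c=n=1$ and answer each query by $y^k=x^k+\lambda_k$, so that $g^k=-1$. Let $\chi(v)=1-v$ on $[0,1]$ and $\chi=0$ elsewhere. After $N$ queries, define

$$f(y)=-\int_0^y\max_{1\le k\le N}\chi(y^k-v)\,dv.$$

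Each function $v\mapsto v-\chi(y^k-v)$ is nondecreasing, and so is their minimum. Hence $f\in\Gamma_1$. The left derivative of $f$ at $y^k$ is $-1$, so $-1\in\partial f(y^k)$ and all answers were correct. Finally, $f(y^0)-\inf f\le N\int\chi=N/2$. □

Thus the parameter $1/(2c)$, which makes the envelope smoothest, does not give the best rate per proximal evaluation. It loses the asymptotic factor $\kappa(1/2)$ even with the best monotone or multistep method. This comparison ignores the cost of solving the subproblems, whose strong convexity vanishes as $\lambda\uparrow1/c$.

## 6. Final remarks

We determined the exact optimal rate of monotone fixed-step proximal methods for every horizon when $c\lambda\ge1/2$. For all $c\lambda<1$, we determined the optimal asymptotic rate of linear multistep methods. In both cases one momentum term suffices.

We have not proved that monotonicity can be dropped from Theorem 4.2. Without it, our lower bound carries the term $rq^2$ of Proposition 4.1. We also leave open the exact finite-horizon rate for $c\lambda<1/2$. None of our lower bounds covers randomized algorithms or algorithms that use values of $f$.
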